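# A Scaling Proof of Unbiasedness for Perturbation Analysis of Threshold Production Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Yu and Cassandras that Infinitesimal Perturbation Analysis (IPA) yields an unbiased estimator of the derivative of expected throughput with respect to a hedging point, in a Stochastic Fluid Model (SFM) of one workcenter. The proof rests on one sample path inequality: raising the hedging points by a factor of at most $\theta\ge1$ raises the throughput by a factor of at most $\theta$. We keep their assumptions on the model (bounded piecewise smooth rates, supply limits separated from the service rate, no simultaneous events) and remove their moment condition on the number of events. We also reprove their companion theorem on the overflow rate. That result keeps the moment condition and needs a positive lower bound on the supply rate while the server is off. The original statement omits this bound, and an example shows that it is false without it.

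*Key words:* Manufacturing system, Perturbation Analysis, Hedging point, Comparison principle

## 1 Introduction

Hedging point policies are a standard way of regulating the supply of parts to an unreliable machine, and in some models they are optimal [3],[4]. Good hedging points can be sought on line by gradient methods, provided that the derivative of a performance metric along an observed sample path is an unbiased estimator of the derivative of its mean. Yu and Cassandras [1] proved this for a Stochastic Fluid Model (SFM) of a workcenter with two hedging points, using Infinitesimal Perturbation Analysis (IPA). Related results concern finite fluid buffers [5] and make-to-stock systems [6],[7]. The calculus of derivatives at event times was later organized into a general framework [8],[9].

The usual route to unbiasedness is a sample path Lipschitz bound with an integrable constant [10]. For throughput, [1, Theorem 3.1] obtains one in four steps. It bounds the perturbation of the buffer content, by a lemma whose proof is left to the report [2]. It then isolates the intervals on which the nominal and perturbed outflows differ. It bounds the length of each interval through a separation condition on the rates. Finally, it bounds their number by the number $N(T)$ of exogenous events, which is assumed to have a finite mean.

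The first contribution of this paper is to replace all four steps by one inequality for the throughput $Q_T$:

$$\tilde{\mathbf z}\le\theta\mathbf z,\quad \theta\ge1\qquad\Longrightarrow\qquad Q_T(\tilde{\mathbf z})\le\theta\,Q_T(\mathbf z).$$

Its proof has two cases and involves no events. It bounds the difference quotients of $Q_T$ by a deterministic constant, so unbiasedness follows by bounded convergence. Under Assumptions 1–3 of [1], recalled below, we recover the throughput theorem for both hedging points and without the hypothesis $E[N(T)]<\infty$. The estimator also turns out to be bounded uniformly in the horizon $T$. We derive the formula for the estimator as well, so no lemma of [1] or [2] is used. That derivation is an instance of the calculus in [1],[8], and we claim no novelty for it.

The idea behind the inequality is classical in other settings. Order preservation and scaling together give nonexpansiveness in Thompson's metric [11],[12], and give derivative bounds for homogeneous evolution equations [13]. Following the larger of two differences is the usual comparison argument for cooperative systems [14]. In queueing theory, a related structural property is the concavity of throughput in buffer size [15]. We have not found the scaling argument applied to the unbiasedness of IPA for this model.

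A second contribution concerns the overflow rate [1, Theorem 4.1]. We prove that theorem with the added condition that the supply rate is bounded away from zero while the server is off, and we show that this condition cannot simply be omitted.

Section 2 describes the model. Sections 3 and 4 treat throughput and overflow, and Section 5 concludes. All proofs are in the Appendix.

## 2 System Model and Problem Formulation

A source feeds a buffer with content $x(t)\ge0$ over a fixed horizon $[0,T]$. The server has state $s(t)\in\{0,1\}$ (off or on) and maximal rate $\mu(t)>0$, so its available capacity is $m(t)=s(t)\mu(t)$. The supply rate $u(t)$ must lie between $\lambda_{\min}(t)$ and $\lambda_{\max}(t)$. The random processes $s,\mu,\lambda_{\min},\lambda_{\max}$ are right-continuous and piecewise continuously differentiable w.p.1, and they do not depend on the control.

The hedging points $\mathbf z=(z_0,z_1)$ range over a compact rectangle, restricted by $0<z_0\le z_1$. Increments of $\mathbf z$ always stay in this set, so derivatives at its boundary are one-sided. The threshold in force is $z(t)=z_{s(t)}$. Suppressing $t$, the inflow and outflow are

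$$u=\begin{cases}\lambda_{\max}&\text{if }x<z,\\ \min\{\lambda_{\max},\max\{m,\lambda_{\min}\}\}&\text{if }x=z,\\ \lambda_{\min}&\text{if }x>z,\end{cases}\qquad v=\begin{cases}m&\text{if }x>0,\\ \min\{\lambda_{\max},m\}&\text{if }x=0,\end{cases}\tag{1}$$

and $x(t)=\int_0^t(u-v)$. In the middle line we have written out the constraint $u\le\lambda_{\max}$, which [1] imposes separately.

The throughput and the overflow rate above a level $B>z_1$ are

$$Q_T(\mathbf z)=\frac1T\int_0^Tu(t)\,dt,\qquad R_T(\mathbf z)=\frac1T\int_0^T\mathbf 1[x(t)\ge B]\,dt .$$

Fix $r\in\{0,1\}$ and write $\partial=\partial/\partial z_r$. The estimator $\partial Q_T$ is *unbiased* if $\partial E[Q_T]$ exists and equals $E[\partial Q_T]$, and likewise for $R_T$. A tilde marks quantities computed with hedging points $\tilde{\mathbf z}$ from the same realization of the four processes.

## 3 IPA for Throughput

### 3.1 Notation and Definitions

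An *exogenous event* is a jump of $s$ or a change in the ordering of $\mu,\lambda_{\min},\lambda_{\max}$. The number of these in $[0,T]$ is $N(T)$. The *fixed times* are $T$ and the finitely many jump times of $s,\mu,\lambda_{\min},\lambda_{\max}$. We say that $x$ *arrives* at a level $\ell$ at time $\tau>0$ if $x(\tau)=\ell$ and $x\ne\ell$ just before $\tau$. The assumptions of [1] are as follows.

**Assumption 1** (no simultaneous events). *For each $\mathbf z$, w.p.1, there is no fixed time $\tau$ at which $x$ arrives at $0$, $z(\tau^-)$ or $z(\tau)$.*

**Assumption 2.** *For some constant $c_1$, w.p.1, $0<\lambda_{\min}\le\lambda_{\max}\le c_1$ and $\mu\le c_1$ on $[0,T]$.*

**Assumption 3.** *For some constant $c_2>0$, w.p.1, $|\lambda_{\max}-\mu|\ge c_2$ and $|\lambda_{\min}-\mu|\ge c_2$ on $[0,T]$.*

Assumption 1 is stated verbally in [1], where it serves to keep the sequence of events locally constant and to keep threshold events away from jumps of the rates. We have spelled out this meaning. The horizon must count as an event, since an arrival at the threshold at time $T$ can give $Q_T$ a corner.

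Set $a=\lambda_{\max}-m$ and $b=\lambda_{\min}-m$, so that $a\ge b$. Neither vanishes, by Assumption 2 when $s=0$ and by Assumption 3 when $s=1$. Between consecutive fixed times they are continuous and $z(t)$ is constant, so (1) leaves three regimes:

* If $b>0$, then $x$ rises, with slope $a$ below the threshold and $b$ from the threshold on.
* If $a<0$, then $x$ falls, with slope $b$ above the threshold and $a$ from the threshold on, and it rests once it reaches $0$.
* If $b<0<a$, then $x$ moves toward the threshold, with slope $a$ from below or $b$ from above, and it rests once it gets there.

This constructs the sample path. When $s=0$ only the first regime occurs, so $x$ can rest only at $0$ or $z_1$.

A *buffering period* is a maximal interval on which $x>0$. Within one such period, let $\tau_1<\tau_2<\cdots$ be the arrivals at the threshold, which are the *endogenous events* of [1]. Put $\ell_j=z(\tau_j)$, so that $\partial\ell_j=\mathbf 1[s(\tau_j)=r]$. Let $G_j$ and $F_j$ be the slopes of $x$ just before and just after $\tau_j$. With all rates evaluated at $\tau_j$, they are:

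| Event | $G_j$ | $F_j$ |
|---|---|---|
| upward crossing ($z^\uparrow$) | $a$ | $b$ |
| downward crossing ($z^\downarrow$) | $b$ | $a$ |
| stop from below ($z^+$) | $a$ | $0$ |
| stop from above ($z^-$) | $b$ | $0$ |

### 3.2 Sample Derivatives

**Lemma 3.1** *Under Assumptions 1–3, for each $\mathbf z$, the derivatives $\partial\tau_j$ and $\partial Q_T$ exist w.p.1, and*

$$\partial Q_T=\frac1T\sum_{\text{buffering periods}}\ \sum_j\,(G_j-F_j)\,\partial\tau_j ,\tag{2}$$

*where, in each buffering period,*

$$G_1\,\partial\tau_1=\partial\ell_1,\qquad G_{j+1}\,\partial\tau_{j+1}=F_j\,\partial\tau_j+\partial\ell_{j+1}-\partial\ell_j .\tag{3}$$

**Proof.** See Appendix.

By the table, (2) and (3) are the estimator of [1, (7)–(10)]. The one difference is that [1] starts the recursion with $a(\tau_1)$ in place of $G_1$. These differ only if the first arrival is from above, which forces $s(\tau_1)=1$. For $r=0$, the case stated in [1, Theorem 3.1], both versions then give $\partial\tau_1=0$. For $r=1$ the coefficient must be $G_1$.

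### 3.3 Unbiasedness of IPA Estimators

The next lemma carries the proof. The idea is to compare the perturbed cumulative inflow and outflow with $\theta$ times the nominal ones. Whichever of the two excesses is larger cannot grow.

**Lemma 3.2** *If $\theta\ge1$ and $\tilde{\mathbf z}\le\theta\mathbf z$ componentwise, then $Q_T(\tilde{\mathbf z})\le\theta\,Q_T(\mathbf z)$ on every sample path.*

**Proof.** See Appendix.

**Theorem 3.1** *Under Assumptions 1–3, for every $\mathbf z$ and $r=0,1$, the estimator (2) is an unbiased estimator of $\partial E[Q_T(\mathbf z)]$. Moreover, w.p.1,*

$$0\le\partial Q_T(\mathbf z)\le\frac{Q_T(\mathbf z)}{z_r}\le\frac{c_1}{z_r}.$$

**Proof.** See Appendix.

Assumptions 1 and 3 serve only to construct the path and its derivative. The interchange of derivative and expectation uses Assumption 2 alone. It is therefore valid under any reading of "no simultaneous events" for which the sample derivative exists w.p.1.

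## 4 IPA for Overflow Rate

As in [1], crossings of $B$ now count as events, so Assumption 1 also excludes arrivals at $B$ at fixed times. We need one more condition.

**Assumption 4.** *W.p.1, $\lambda_{\min}(t)\ge c_2$ whenever $s(t)=0$.*

Assumptions 3 and 4 together give $|b|\ge c_2$ at all times. The proof in [1] uses this bound in its inequality (30), but Assumption 3 provides it only while the server is on.

**Theorem 4.1** *Suppose that Assumptions 1–4 hold and $E[N(T)]<\infty$. For every $\mathbf z$ and $r=0,1$, w.p.1, the endpoints of the overflow intervals $[\delta_n,\xi_n]$ are differentiable and*

$$\partial R_T=\frac1T\sum_n(\partial\xi_n-\partial\delta_n).\tag{4}$$

*This is an unbiased estimator of $\partial E[R_T(\mathbf z)]$.*

**Proof.** See Appendix.

Formula (4) is the estimator of [1, (12)]. The following example shows that the theorem fails without Assumption 4.

**Example.** Let $T=B=4$, $s\equiv0$, $\mu\equiv3$ and $\lambda_{\max}\equiv2$. With $\varepsilon$ uniform on $(0,1)$, let $\lambda_{\min}=1-\varepsilon$ on $[0,3)$ and $\lambda_{\min}=\varepsilon$ on $[3,4]$. Take $z_1\in[3,7/2]$ and $z_0=2+h$ with $|h|\le1/2$. Then $x$ is increasing, crosses $z_0$ at time $1+h/2$, and satisfies

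$$x(3)=4-2\varepsilon+\tfrac12h(1+\varepsilon),\qquad x(4)=x(3)+\varepsilon .$$

For each $h$, the events $x(3)=B$ and $x(4)=B$ have probability zero. Hence Assumptions 1–3 hold, and $N(T)=0$. At $h=0$ we have $x(4)<B$, so $R_T$ and its sample derivative in $z_0$ are both $0$. For $h>0$, however, $\varepsilon\le h/4$ implies $x(3)\ge B$ and so $R_T\ge1/4$. Thus $E[R_T]\ge h/16$, and $E[R_T]$ does not have derivative $0$ at $h=0$.

## 5 Conclusions and Future Work

For the single workcenter, unbiasedness of the throughput estimator follows from a scaling inequality and needs no moment condition on the number of events. The estimator lies in $[0,c_1/z_r]$ for every horizon, which supplies the variance bound commonly required in stochastic approximation. Under the hypotheses of Theorem 4.1, the two estimators combine into an unbiased estimator of the gradient of the objective $E[Q_T]-\gamma E[R_T]$ studied in [1]. Since the comparison argument does not follow the sequence of events, it is natural to ask whether it extends to workcenters in series.

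## Appendix

**Proof of Lemma 3.1.** Cut $[0,T]$ at the fixed times and at the arrivals at $0$ or the threshold. By the list of regimes, there are finitely many pieces. Inside each piece, $x$ either rests or moves strictly monotonically on one side of the threshold, and each of $u,v$ equals one of $\lambda_{\min},\lambda_{\max},m$.

We claim that, after a small change in $z_r$, the path has the same sequence of pieces with the same rate functions, and that the time and buffer content at the end of each piece are differentiable in $z_r$. Both paths start from $x(0)=0$. Suppose that they enter a piece in the same way, at a point $(\sigma,x(\sigma))$ that is differentiable in $z_r$. On that piece

$$x(t)=x(\sigma)+\int_\sigma^t p,\tag{5}$$

where $p\in\{a,b,0\}$ is continuous and does not depend on $\mathbf z$. There are three possibilities.

(i) *The piece moves and ends by arriving at a level $\ell$ at time $\tau$.* By Assumption 1, $\tau$ precedes the next fixed time. Since $p(\tau)\ne0$, the inverse function theorem shows that the root of $x(\tau)=\ell$ persists and is differentiable. The level and the regime determine the next piece.

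(ii) *The piece moves and ends at a fixed time $t$.* By Assumption 1, $x(t)\notin\{0,z(t^-),z(t)\}$. By (5) and monotonicity, the perturbed path also reaches $t$ without an arrival, and it lies on the same side of the new threshold.

(iii) *The piece is a rest.* Both paths stay at $0$, or both stay at their own $z_1$, until the next fixed time. They then continue in the same way. In particular, if the server goes off while they are at $z_1$, both rise with slope $b$, because $z_1\ge z_0$.

This proves the claim by induction.

By (5), $y(t)=\partial x(t)$ is constant inside each piece and does not change at fixed times. Consider an arrival at $\ell$ at time $\tau$, with slopes $G$ before and $F$ after. Differentiating $x(\tau)=\ell$ from each side gives

$$y(\tau^-)+G\,\partial\tau=\partial\ell=y(\tau^+)+F\,\partial\tau .\tag{6}$$

When $\ell=0$ we have $F=\partial\ell=0$, so $y(\tau^+)=0$. Hence every buffering period starts with $y=0$. Within it, $y(\tau_1^-)=0$ and $y(\tau_{j+1}^-)=y(\tau_j^+)$, so (6) gives (3).

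Finally, differentiate $\int_0^Tu$ piece by piece. The integrands do not depend on $\mathbf z$, so the only contributions are $[u(\tau^-)-u(\tau^+)]\,\partial\tau$, one from each arrival. At level $0$ the bracket vanishes, as $u=\lambda_{\max}$ on both sides. At $\tau_j$ it equals $G_j-F_j$, as $v=m$ on both sides. This is (2). ■

**Proof of Lemma 3.2.** Define

$$f(t)=\int_0^t(\tilde u-\theta u),\qquad g(t)=\int_0^t(\tilde v-\theta v),\qquad w=\max\{f,g\},$$

so that $f-g=\tilde x-\theta x$. These functions are absolutely continuous and vanish at $0$. At almost every $t$ all three are differentiable, and $w$ has the same derivative as any one of $f,g$ that attains the maximum, since their difference has a minimum at $t$. Consider such a $t$.

*Case 1: $x>0$ and $\tilde x\le\theta x$.* Then $w=g$ and $v=m\ge\tilde v$. Hence $\dot w=\tilde v-\theta v\le0$.

*Case 2: $x=0$ or $\tilde x>\theta x$.* Then $w=f$. If $x<z$, then $u=\lambda_{\max}$. If $x\ge z$, then $x>0$, so $\tilde x>\theta x\ge\theta z\ge\tilde z$ and $\tilde u=\lambda_{\min}$. Either way $\tilde u\le u$, and hence $\dot w=\tilde u-\theta u\le0$.

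Therefore $f(T)\le w(T)\le0$, which is the assertion. ■

**Proof of Theorem 3.1.** Let $\tilde{\mathbf z}$ be $\mathbf z$ with $z_r$ replaced by $z_r+h$, where $0<|h|<z_r$. Apply Lemma 3.2 twice to this pair. With $\theta=1$, it shows that the larger vector has the larger throughput. With $\theta=1+|h|/(z_r-|h|)$, it shows that this throughput is at most $\theta$ times the other. Thus

$$0\le\frac{Q_T(\tilde{\mathbf z})-Q_T(\mathbf z)}{h}\le\frac{Q_T(\mathbf z)}{z_r-|h|}\le\frac{c_1}{z_r-|h|}.$$

As $h\to0$, the quotient converges w.p.1 to (2), by Lemma 3.1. This gives the stated bounds, and the bounded convergence theorem gives $\partial E[Q_T]=E[\partial Q_T]$. ■

**Proof of Theorem 4.1.** Above $z_1$ the slope of $x$ is $b\ne0$. By Assumption 1, no piece in the proof of Lemma 3.1 ends at level $B$, so every visit to $B$ is a crossing inside a piece. By (5), a small change in $z_r$ creates no new crossing, and each crossing time $\zeta$ persists, with $\partial\zeta=-y(\zeta)/b(\zeta)$. This proves (4), where $\partial\xi_n=0$ if $\xi_n=T$.

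Now change $z_r$ by $h$, with $0<|h|<B-z_1$. Wherever $\tilde x-x>|h|$, we have $\tilde x>0$, so $\tilde v=m\ge v$. There we also have $\tilde x-\tilde z>x-z$, so $x<z$ or $\tilde x>\tilde z$, and hence $\tilde u\le u$. Thus $\tilde x-x$ cannot increase while it exceeds $|h|$. It starts at $0$, so it never exceeds $|h|$. By symmetry, $|\tilde x-x|\le|h|$.

Consequently $\mathbf 1[x\ge B]$ and $\mathbf 1[\tilde x\ge B]$ can differ only while $|x-B|\le|h|$. In this band $x$ has speed $|b|\ge c_2$. Between exogenous events the regime and the threshold do not change, so $x$ is monotone and spends time at most $2|h|/c_2$ in the band. It follows that

$$\left|\frac{R_T(\tilde{\mathbf z})-R_T(\mathbf z)}{h}\right|\le\frac{2\,(N(T)+1)}{c_2\,T}.$$

The right side is integrable, and dominated convergence completes the proof. ■
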